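\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dc}[1]{\|#1\|_{\mathrm{dc}}}
\DeclareMathOperator{\MPC}{MPC}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{The Minimax Rollout Complexity of Nonsmooth\\ Policy Optimization with an Uncertain Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuning a model predictive controller on an unknown plant is a nonsmooth problem in which every evaluation is an experiment. Inexact models help in practice, but the available guarantees either discard the model or require it to be identified. We determine how many rollouts are needed when the plant is one of $2^K$ candidates. For $n$ policy parameters and an $L$-Lipschitz cost, order $sK/\log s$ rollouts, with $s=\min\{n+1,L/\varepsilon\}$, suffice to find a Goldstein $(\delta,\varepsilon)$-critical point for every $\delta$. This many are necessary for small $\delta$. For a plant with $p$ unknown real parameters and horizon $T$, the answer is $npT$ up to logarithmic factors. The algorithm observes only the cost and needs neither identifiability nor persistent excitation. The lower bounds hold even if the full state is measured.
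\end{abstract}

\section{Introduction}

Policy optimization tunes a feedback law by running it on a plant and measuring the closed-loop cost. When the policy is a model predictive controller (MPC), this cost is nonsmooth and nonconvex in the tuning parameters. The usual target is then a Goldstein $(\delta,\varepsilon)$-critical point, where some average of the gradients within distance $\delta$ has norm at most $\varepsilon$. Experiments, or \emph{rollouts}, cost far more than simulations, so one would like to exploit whatever is known about the plant.

\citet{zuliani2025} mix the gradient of an inexact model with a zeroth-order estimate and observe faster learning. Their analysis sends the weight of the model to zero, so it does not measure the benefit. In this paper we ask how many rollouts an uncertain model leaves us to perform. We obtain three results.
\begin{enumerate}
\item If the plant is one of $2^K$ candidates, then for small $\delta$ the minimax number of rollouts is of order
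\[
\frac{sK}{\log s},\qquad s=\min\{n+1,\,L/\varepsilon\},
\]
up to universal constants (Theorems~\ref{thm:main} and~\ref{thm:lower1}, Corollary~\ref{cor:exact}). The upper bound holds for every $\delta$. With $s=n+1$ it holds even for $\varepsilon=0$, the condition that \citet{zuliani2025} approach asymptotically. Smooth costs need only $O(K)$ rollouts, so the factor $s/\log s$ is the price of nonsmoothness.
\item If the plant depends, possibly nonlinearly, on $p$ unknown parameters, the minimax number of rollouts over a horizon $T$ is $npT$ up to logarithmic factors (Theorems~\ref{thm:param} and~\ref{thm:lower2}). The accuracy enters only through $\log(1/\delta\varepsilon)$, and the closed loop may be unstable.
\item The guarantee on the returned policy does not require any candidate to be correct. Within the same budget, the algorithm either returns a policy with this guarantee or refutes every candidate by an experiment.
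\end{enumerate}
The main idea is that a single rollout at a randomly perturbed parameter can validate a whole model-based gradient. Consequently, $n+1$ rollouts either confirm a critical point predicted by the candidates or refute most of them. By contrast, global optimization can need order $2^K$ rollouts, since each candidate may hide its minimum in a different place.

\textbf{Related work:}
Randomized smoothing \citep{flaxman2005,lin2022} finds Goldstein points without a model, and \citet{kornowski2024} obtain the rate $O(nL^2\delta^{-1}\varepsilon^{-3})$ for a bounded initial gap. \citet{kornowski2026} shows that zero-respecting methods need order $\delta^{-1}\varepsilon^{-3}$ queries even with exact gradients. The gray-box update of \citet{zuliani2025} originates in \citet{he2024}. \citet{zuliani2026} prove asymptotic convergence for noisy plants that are linear in their unknown parameters, assuming persistent excitation.

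The nearest result to ours is that of \citet{dong2021}, who showed that the complexity of a model class controls the cost of \emph{local} optimization. For $2^K$ models with Lipschitz Hessians, they find an approximate second-order stationary point with $\tilde O(K\varepsilon^{-8})$ evaluations. Their argument requires smoothness.

Discarding refuted hypotheses is the principle of the halving algorithm \citep{littlestone1988} and of unfalsified control \citep{safonov1997}. Testing a majority hypothesis on a short certificate, including the logarithmic saving, comes from exact learning \citep{hegedus1995,hellerstein1996}. Our contribution here is a short zeroth-order certificate of nonsmooth criticality, together with matching lower bounds. The latter use max-type functions in the tradition of \citet{nemirovski1983} and a path-resampling argument in the style of \citet{aaronson2006}.

\textbf{Notation:}
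$\B$ is the closed Euclidean unit ball, $\NN_\Theta$ is the normal cone of a convex set $\Theta$, and $\one\{\cdot\}$ is an indicator. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\textbf{Outline:}
Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem. Sections~\ref{sec:model} and~\ref{sec:free} develop the two parts of the algorithm, which Section~\ref{sec:alg} combines. Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Goldstein critical points}

Let $\psi:\R^n\to\R$ be Lipschitz. Its Goldstein subdifferential $\partial_\delta\psi(\theta)$ is the convex hull of its Clarke subdifferentials at the points of $\theta+\delta\B$. Let $\psi^\delta(\theta)$ be the average of $\psi$ over this ball. Then $\psi^\delta$ is $C^1$, and
\begin{equation}\label{eq:smooth}
\nabla\psi^\delta(\theta)=\E[\nabla\psi(y)]=\frac n\delta\,\E[\psi(\theta+\delta v)v]\in\partial_\delta\psi(\theta),
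\end{equation}
where $y$ is uniform on $\theta+\delta\B$ and $v$ is uniform on the unit sphere \citep{flaxman2005,lin2022}. Moreover, any two Lipschitz functions satisfy \citep[Section 3.1]{evans1992}
\begin{equation}\label{eq:ae}
\nabla\psi_1=\nabla\psi_2\quad\text{almost everywhere on }\{\psi_1=\psi_2\}.
\end{equation}
A point $\theta\in\Theta$ is \emph{$(\delta,\varepsilon)$-critical} for $\psi$ if its \emph{residual} $\dist(0,\partial_\delta\psi(\theta)+\NN_\Theta(\theta))$ is at most $\varepsilon$.

\subsection{Differences of convex functions}

For $\psi:\R^d\to\R$, define the seminorm
\[
\dc\psi=\inf\{\Lip a+\Lip b:\ \psi=a-b,\ a\text{ and }b\text{ convex}\}.
\]
For a vector-valued map we sum over the components. The seminorm bounds the Lipschitz constant and satisfies
\begin{equation}\label{eq:comp}
\dc{\psi\circ\Gamma}\le3\dc\psi\dc\Gamma .
\end{equation}
Appendix~\ref{app:dc} proves \eqref{eq:comp} and explains why piecewise smooth plants and MPC policies based on quadratic programs fit this framework.

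\section{Problem Formulation}\label{sec:problem}

An unknown plant is run from a fixed state $x_0$ according to
\[
x_{t+1}=f(x_t,u_t),\qquad u_t=\MPC(x_t,\theta),\qquad t=0,\dots,T-1 .
\]
Let $\CC(\theta)=C(x,u)$ be the cost of the resulting trajectory. The function $C$ is known and includes any penalty on state constraints. Given $\Theta\subset\R^n$ and $\delta\in(0,1)$, we seek $\theta\in\Theta$ with small residual
\[
r(\theta)=\dist\big(0,\partial_\delta\CC(\theta)+\NN_\Theta(\theta)\big).
\]
The equation $r(\theta)=0$ is the condition from which \citet{zuliani2025} derive their Fritz John conditions.

A \emph{rollout} at $y\in\Theta+\B$ returns a number $o$ with $|o-\CC(y)|\le\eta/2$. The tolerance $\eta\ge0$ is known and the error is otherwise arbitrary.

Prior knowledge consists of finitely many candidate plants. Simulating the policy on a candidate gives a predicted cost $h:\R^n\to\R$, which we call a \emph{model}. The candidates are unrelated to the prediction model inside the MPC, which may remain linear and inexact. A model is \emph{accurate} if $|h-\CC|\le\eta/2$ on $\Theta+\B$. A rollout \emph{refutes} $h$ if $|h(y)-o|>\eta$, so an accurate model is never refuted.

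\begin{assumption}\label{as:basic}
The set $\Theta$ is compact and convex. The ensemble $\MM$ contains at most $2^K$ models, with $K\ge1$. The cost $\CC$ and all models are $L$-Lipschitz.
\end{assumption}

We work under Assumption~\ref{as:basic} until Section~\ref{sec:param}.

\section{Model-based Prediction}\label{sec:model}

Optimizing a single fitted model is wasteful, because a failed prediction may refute only that model. We optimize a consensus instead.

Suppose that $M$ models survive, and let $h_{(1)}(y)\le\dots\le h_{(M)}(y)$ be their sorted values. For $\alpha\in(0,1/5]$, put $b=\lfloor\alpha M\rfloor$ and
\[
h^-=h_{(b+1)},\qquad h^+=h_{(M-b)},\qquad \bar h=\frac1{M-2b}\sum_{i=b+1}^{M-b}h_{(i)} .
\]
We call the $M-2b>M/2$ models in this sum \emph{central} at $y$. Each $h_{(i)}$ is $L$-Lipschitz, and hence so is $\bar h$. Applying \eqref{eq:ae} to each pair formed by an $h_{(i)}$ and a survivor shows that, almost everywhere, $\nabla\bar h(y)$ is the average gradient of the central models.

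The \emph{candidate parameter} $\hat\theta$ is a minimizer of $\bar h^\delta$ over $\Theta$. Since $-\nabla\bar h^\delta(\hat\theta)\in\NN_\Theta(\hat\theta)$,
\begin{equation}\label{eq:res}
r(\hat\theta)\le\|\zeta-\nabla\bar h^\delta(\hat\theta)\|\qquad\text{for every }\zeta\in\partial_\delta\CC(\hat\theta).
\end{equation}

A point $y$ is \emph{disputed} if $h^+(y)-h^-(y)>2\eta$. A rollout at an undisputed point \emph{passes} if $h^-(y)-\eta\le o\le h^+(y)+\eta$, and \emph{fails} otherwise. For the analysis, define
\[
A=\{y:\ |h(y)-\CC(y)|\le4\eta\text{ for every model $h$ central at }y\}.
\]
This set depends only on $\CC$ and the current survivors.

\begin{lemma}\label{lem:elim}
A rollout at a disputed point refutes more than $\alpha M$ models. A failing rollout leaves at most $\alpha M$ models. If a rollout at $y$ passes, then $y\in A$.
\end{lemma}
\begin{proof}
At a disputed point, $o$ cannot be within $\eta$ of both a value at most $h^-(y)$ and a value at least $h^+(y)$. Hence the $b+1$ lowest models or the $b+1$ highest are all refuted. After a failure, the survivors all lie strictly above $h^+(y)$ or all lie strictly below $h^-(y)$, so there are at most $b$. After a pass, every central value is within $3\eta$ of $o$, and thus within $4\eta$ of $\CC(y)$.
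\end{proof}

\section{Model-free Validation}\label{sec:free}

To check $\hat\theta$ on the plant, draw $y_1,\dots,y_S$ independently and uniformly from $\hat\theta+\delta\B$. One of the following rules selects at most $s$ of them as \emph{test points}.

\emph{Sampling rule.} The test points are $y_1,\dots,y_s$.

\emph{Carath\'eodory rule} ($s=n+1$). Consider the polytope of weights
\[
\Big\{\lambda\ge0:\ \sum_i\lambda_i=1,\ \ \sum_i\lambda_i\nabla\bar h(y_i)=\frac1S\sum_i\nabla\bar h(y_i)\Big\}.
\]
Its vertices have at most $n+1$ nonzero entries, and it contains the uniform weights. Write the latter as a convex combination of vertices, and draw a vertex $\lambda$ with the corresponding probabilities. The test points are the $y_i$ with $\lambda_i>0$. As in balanced sampling \citep{deville2004}, we have $\E[\lambda_i\mid y_1,\dots,y_S]=1/S$.

The second rule relies on a quantitative form of \eqref{eq:ae}, which follows from a standard truncation argument.

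\begin{lemma}\label{lem:trunc}
If $\dc\psi\le W$, $a\ge0$, and $y$ is uniform on a ball of radius $\delta$ in $\R^n$, then
\[
\E\big[\|\nabla\psi(y)\|^2\,\one\{|\psi(y)|\le a\}\big]\le 2n^2aW/\delta .
\]
\end{lemma}
\begin{proof}
Restrict $\psi$ to a chord parallel to a coordinate axis. Its derivative satisfies $|\psi'|\le W$ and has total variation at most $2W$. Let $\psi_a$ be $\psi$ clipped to $[-a,a]$. Integration by parts gives
\[
\int(\psi')^2\,\one\{|\psi|\le a\}=\int\psi'\psi_a'=[\psi'\psi_a]-\int\psi_a\,d\psi'\le4aW .
\]
The ball contains the double cone over its equatorial section. The area of that section divided by the volume of the ball is therefore at most $n/(2\delta)$. Integrate over the chords and sum over the $n$ axes.
\end{proof}

\begin{lemma}\label{lem:valid}
Let $y$ be uniform on $\hat\theta+\delta\B$.
\begin{enumerate}
\item[(a)] We have $r(\hat\theta)\le 4n\eta/\delta+2L\,\Prob(y\notin A)$.
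\item[(b)] If $\dc\CC\le V$ and $\dc h\le V$ for all $h\in\MM$, the Carath\'eodory rule satisfies
\[
\E\big[r(\hat\theta)\,\one\{\text{all test points lie in }A\}\big]\le L/\sqrt S+8n\sqrt{V\eta/\delta}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi=\bar h-\CC$, so that $|\psi|\le4\eta$ on $A$.

(a) By \eqref{eq:smooth} and \eqref{eq:res}, $r(\hat\theta)\le\|\E\nabla\psi(y)\|$. Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is $\psi$ clipped to $[-4\eta,4\eta]$. The spherical formula in \eqref{eq:smooth} gives $\|\E\nabla\psi_1(y)\|\le4n\eta/\delta$. The function $\psi_2$ is $2L$-Lipschitz and vanishes on $A$. By \eqref{eq:ae}, $\|\E\nabla\psi_2(y)\|\le2L\,\Prob(y\notin A)$.

(b) Take $\zeta=\sum_i\lambda_i\nabla\CC(y_i)$ in \eqref{eq:res}. If all test points lie in $A$, then
\[
r(\hat\theta)\le\Big\|\frac1S\sum_i\nabla\bar h(y_i)-\nabla\bar h^\delta(\hat\theta)\Big\|+\sum_i\lambda_i\|\nabla\psi(y_i)\|\,\one\{y_i\in A\}.
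\]
The first term has expectation at most $L/\sqrt S$. Because the weights are unbiased, the second has expectation $\E[\|\nabla\psi(y)\|\one\{y\in A\}]$. More than half of the survivors are central, so almost everywhere
\[
\|\nabla\psi(y)\|\,\one\{y\in A\}\le\frac2M\sum_{h\text{ surviving}}\|\nabla(h-\CC)(y)\|\,\one\{|h(y)-\CC(y)|\le4\eta\}.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:trunc} with $W=2V$, each summand has expectation at most $4n\sqrt{V\eta/\delta}$.
\end{proof}

Neither part of Lemma~\ref{lem:valid} assumes that an accurate model exists.

\section{Proposed Algorithm}\label{sec:alg}

Fix a selection rule and an initial parameter $\theta_0\in\Theta$, and set
\[
\alpha=\frac1{5\sqrt s},\qquad R=1+\Big\lfloor\frac K{\log_2(1/\alpha)}\Big\rfloor .
\]
The algorithm rolls out $\theta_0$, discards the refuted models, and then repeats the following round.
\begin{enumerate}
\item Form $\bar h$ from the survivors, compute $\hat\theta$, and draw $y_1,\dots,y_S$.
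\item If some $y_i$ is disputed, roll out one such point.
\item Otherwise, roll out the test points. \emph{Accept} $\hat\theta$ if they all pass.
\item Discard the refuted models.
\end{enumerate}
If at any time no model is left, the algorithm stops and reports this. After $R$ acceptances, it returns one of the $R$ accepted parameters, chosen uniformly at random. We denote it by $\theta_{\rm out}$, and set $r(\theta_{\rm out})=0$ if nothing is returned.

\subsection{Rollout Complexity for a Finite Ensemble}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:basic}, the algorithm performs at most
\[
2+5\sqrt s\,K+2sR=O\Big(s+\frac{sK}{\log 2s}\Big)
\]
rollouts. It returns a parameter unless every model has been refuted, and in particular whenever some model is accurate. A returned parameter satisfies $\CC(\theta_{\rm out})\le\CC(\theta_0)+4L\delta+6\eta$. Moreover:
\begin{enumerate}
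\item[(a)] With the sampling rule and $S=15s^2$,
\[
\E\,r(\theta_{\rm out})\le 3L/s+4n\eta/\delta .
\]
\item[(b)] With the Carath\'eodory rule, if $\dc\CC\le V$ and $\dc h\le V$ for all $h\in\MM$,
\[
\E\,r(\theta_{\rm out})\le15(n+1)\big(L/\sqrt S+8n\sqrt{V\eta/\delta}\big).
\]
\end{enumerate}
\end{theorem}

Increasing $S$ costs simulations but no rollouts. To prove the theorem we first count the rounds. Call a round a \emph{test round} if it executes Step~3.

\begin{lemma}\label{lem:count}
At most $1+5\sqrt sK$ rounds find a disputed point. There are at most $2R$ test rounds, and at most $15sR$ rounds in total.
\end{lemma}
\begin{proof}
At least one model survives at the start of each round. By Lemma~\ref{lem:elim}, a $j$-th dispute requires $2^K(1-\alpha)^{j-1}\ge1$, so $j\le1+K/\alpha$. A $j$-th unaccepted test round requires $2^K\alpha^{j-1}\ge1$, so $j\le R$. There are at most $R$ acceptances. Finally, $K\le R\log_2(5\sqrt s)\le2.4R\sqrt s$, so the total is at most $1+12sR+2R\le15sR$.
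\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The rollout count follows from Lemma~\ref{lem:count}, and accurate models are never discarded.

After the first rollout, every survivor satisfies $h(\theta_0)\le\CC(\theta_0)+2\eta$. Hence $\bar h^\delta(\hat\theta)\le\bar h^\delta(\theta_0)\le\CC(\theta_0)+2\eta+L\delta$. If $\hat\theta$ is accepted, some test point $y$ lies in $A$, and
\[
\CC(\hat\theta)\le\bar h(y)+4\eta+L\delta\le\bar h^\delta(\hat\theta)+4\eta+3L\delta .
\]
This proves the bound on the cost. For the residual, the random choice of the output gives
\begin{equation}\label{eq:sum}
\E\,r(\theta_{\rm out})\le\frac1R\,\E\sum_{\text{rounds}}r(\hat\theta)\,\one\{\hat\theta\text{ is accepted}\}.
\end{equation}
Acceptance implies that all test points lie in $A$. Part (b) follows by applying Lemma~\ref{lem:valid}(b), conditionally on the past, to each of the at most $15sR$ rounds.

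For (a), condition on the past at the start of a round. Let $d$ be the disputed fraction of $\hat\theta+\delta\B$, and let $q$ be the fraction that is undisputed and outside $A$. By Lemma~\ref{lem:valid}(a), $r(\hat\theta)\le4n\eta/\delta+2L(d+q)$.

The round is a test round with probability $\pi=(1-d)^S$. Given that it is, the points are independent and uniform on the undisputed set, so acceptance has probability at most $(1-q)^s$. Therefore
\[
\E\big[2L(d+q)\,\one\{\text{accepted}\}\big]\le2Ld(1-d)^S+2L\pi q(1-q)^s\le\frac LS+\frac{\pi L}s .
\]
The expected sum of $\pi$ over the rounds is the expected number of test rounds, which is at most $2R$. There are at most $R$ acceptances, so \eqref{eq:sum} is bounded by $4n\eta/\delta+15sL/S+2L/s$.
\end{proof}

With exact data the residual can be removed entirely.

\begin{corollary}\label{cor:exact}
Let Assumption~\ref{as:basic} hold, with $\eta=0$ and $\CC\in\MM$.
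\begin{enumerate}
\item[(a)] For every $\delta$, a point with $r(\theta)=0$ can be found almost surely in $O(n+nK/\log 2n)$ rollouts.
\item[(b)] If all models have $L_1$-Lipschitz gradients, then for every $\varepsilon>0$ a point with $\dist(0,\nabla\CC(\theta)+\NN_\Theta(\theta))\le\varepsilon$ can be found almost surely in $O(K)$ rollouts.
\end{enumerate}
\end{corollary}
\begin{proof}
In Step~1, keep drawing points until $\nabla\bar h^\delta(\hat\theta)$ lies in the convex hull of the $\nabla\bar h(y_i)$. This happens almost surely. Indeed, the mean of a bounded random vector lies in the relative interior of the convex hull of its support, and the samples are dense in that support. Almost surely, all samples also avoid the finitely many null sets arising from \eqref{eq:ae}. In particular, $\nabla\bar h(y_i)=\nabla\CC(y_i)$ whenever $y_i\in A$. Lemma~\ref{lem:count} is unaffected by this change.

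(a) Use Carath\'eodory's theorem to select at most $s=n+1$ test points whose gradients $\nabla\bar h(y_i)$ still contain $\nabla\bar h^\delta(\hat\theta)$ in their convex hull. Upon acceptance, $\nabla\bar h^\delta(\hat\theta)\in\partial_\delta\CC(\hat\theta)$, and \eqref{eq:res} gives $r(\hat\theta)=0$.

(b) Take $s=1$ and test $y_1$ only. In a test round, more than half of the survivors agree with $\bar h$ at each $y_i$, in value and hence in gradient. Some model does so at both $y_1$ and $y_i$, which gives $\|\nabla\bar h(y_i)-\nabla\bar h(y_1)\|\le2L_1\delta$. Upon acceptance, $\|\nabla\bar h^\delta(\hat\theta)-\nabla\CC(\hat\theta)\|\le3L_1\delta$. Choose $\delta\le\varepsilon/(3L_1)$.
\end{proof}

\subsection{Plants with Unknown Parameters}\label{sec:param}

Part (b) of Theorem~\ref{thm:main} tolerates model error, so it applies to a continuum of plants after discretization.

\begin{assumption}\label{as:param}
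The set $\Theta$ is compact and convex. The plant is $f(x,u)=g(x,u,w^\star)$ for a known map $g$ and an unknown $w^\star\in[0,1]^p$. For a known $\Lambda\ge n+p$, the seminorms $\dc g$, $\dc\MPC$ and $\dc C$ are at most $\Lambda$.
\end{assumption}

\begin{theorem}\label{thm:param}
Under Assumption~\ref{as:param}, for all $\delta,\varepsilon,\beta\in(0,1)$, a $(\delta,\varepsilon)$-critical point can be found with probability at least $1-\beta$ in
\[
O\Big(\frac{np}{\log 2n}\Big(T\log\Lambda+\log\frac1{\delta\varepsilon\beta}\Big)\Big)
\]
rollouts. Measurement errors of size $\delta(\varepsilon\beta)^2\Lambda^{-O(T)}$ are allowed.
\end{theorem}
\begin{proof}
View the simulated trajectory as a function of $(\theta,w)$, and put $N_t=\dc{x_t}+n+p$. Then $N_0\le\Lambda$. By \eqref{eq:comp}, $\dc{u_t}\le3\Lambda N_t$ and $N_{t+1}\le13\Lambda^2N_t$. A further application of \eqref{eq:comp} bounds the seminorm of the simulated cost $h_w(\theta)$, jointly in $(\theta,w)$, by
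\[
24\Lambda^3(13\Lambda^2)^T\le\Lambda^{14T}=:V .
\]
Take $L=V$ and $\eta=\delta(\varepsilon\beta)^2/\big(V(240n(n+1))^2\big)$. For large $S$, the bound in Theorem~\ref{thm:main}(b) is then at most $\varepsilon\beta$.

Divide $[0,1]^p$ into $\lceil\sqrt p\,V/\eta\rceil^p$ equal cubes, and let $\MM$ consist of the $h_w$ at their centers. The center nearest to $w^\star$ gives an accurate model, and $K=O(p(T\log\Lambda+\log(1/\delta\varepsilon\beta)))$. The claim follows from Theorem~\ref{thm:main} and Markov's inequality.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section rollouts are exact and reveal the whole trajectory. We say that a problem \emph{requires $q$ rollouts} if every randomized algorithm that finds a $(\delta,\varepsilon)$-critical point with probability at least $2/3$, for each admissible plant, uses at least $q$ rollouts in the worst case.

\begin{theorem}\label{thm:lower1}
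Let $0<\varepsilon\le L/10$, $s=\min\{n+1,L/\varepsilon\}$, $K\ge\log_2s$ and $\delta\le2^{-15K}$. Some problem satisfying Assumption~\ref{as:basic}, with $\CC\in\MM$, requires $sK/(480\log_2s)$ rollouts.
\end{theorem}

This matches Corollary~\ref{cor:exact}(a) when $s=n+1$. When $s=L/\varepsilon$, it matches Theorem~\ref{thm:main}(a) with $\lceil6L/\varepsilon\rceil$ test points, by Markov's inequality.

\begin{theorem}\label{thm:lower2}
For all $n\ge7$ and $p,T\ge1$, some problem satisfying Assumption~\ref{as:param} requires $\Omega(npT)$ rollouts. Its state is scalar, and $\Lambda$, $1/\delta$ and $1/\varepsilon$ are at most $(npT)^{O(1)}$.
\end{theorem}

In this regime Theorem~\ref{thm:param} gives $O(npT\log(npT)/\log n)$. The two bounds therefore agree up to a constant when $p$ and $T$ are bounded by a fixed power of $n$.

Both proofs use the policy $\MPC(x,\theta)=\arg\min_u\|u-\theta\|^2=\theta$. Unused coordinates of $\theta$ are ignored by the plant and fixed to zero in $\Theta$. For $k\ge2$, let
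\[
H=\Big\{\xi\in\R^k:\sum_j\xi_j=0\Big\},\qquad a_j=e_j-\tfrac1k(1,\dots,1),\qquad \varphi(\xi)=\max_j\xi_j .
\]
Then $\|a_j\|\le1$ and $\langle a_i,a_j\rangle=-1/k$ for $i\ne j$. For $\xi\in H$, we have $\xi_j=\langle a_j,\xi\rangle$ and $\|\xi\|\le k\varphi(\xi)$. Gradients in $\xi$ are taken within $H$.

We exclude critical points with the following \emph{descent test}. Let $\rho>\delta$ and let $v\neq0$ be a feasible direction at $\theta$. If $\langle\nabla\CC(y),v\rangle\le-a$ for almost every $y\in\theta+\rho\B$, then every element of $\partial_\delta\CC(\theta)+\NN_\Theta(\theta)$ satisfies the same inequality. Hence $r(\theta)\ge a/\|v\|$.

\subsection{Finite Ensembles}

The function $\varphi$ is critical at the origin only because all $k$ pieces meet there. Lowering one piece moves the critical point, but the change is visible only where that piece is largest. We repeat this operation at $m$ scales.

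\begin{proof}[Proof of Theorem~\ref{thm:lower1}]
Put $k=\min\{n+1,\lfloor L/(5\varepsilon)\rfloor\}$ and $m=\lfloor K/\log_2k\rfloor$. Then $\max\{2,s/10\}\le k\le s$ and $m\ge K/(2\log_2s)$. Let $\Theta$ be the unit ball of $H$, and put $\kappa=1/(4k)$ and $b_t=(50k)^{-t}$.

\emph{Construction.} For a word $I=(i_1,\dots,i_m)\in\{1,\dots,k\}^m$, set $c_t=\sum_{l\le t}b_la_{i_l}$ and
\[
\chi_t(\xi)=\max\{0,\ b_t-\kappa\dist(\xi,c_{t-1}+2b_t\B)\},\qquad
F_I(\xi)=\max_j\Big(\xi_j-\sum_{t:\,i_t=j}\chi_t(\xi)\Big).
\]
The same formula defines $F_J$ for shorter words $J$.

The balls $B_t=c_{t-1}+(b_{t-1}/10)\B$, $t=1,\dots,m+1$, are nested. The function $\chi_t$ vanishes outside $B_t$ and equals $b_t$ on $B_{t+1}$. Thus, almost everywhere, at most one $\chi_t$ has a nonzero gradient. It follows that the $j$-th piece of $F_I$ has gradient within $\kappa$ of $a_j$, and that $\Gamma=\sum_t\chi_ta_{i_t}$ is $\kappa$-Lipschitz. The $j$-th piece minus the mean of all pieces equals $(\xi-\Gamma(\xi))_j$.

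We take $T=1$, the plants $x_1=(L/2)F_I(u_0)$, and the cost $x_1$. This gives $k^m\le2^K$ models, each $L$-Lipschitz. A trajectory reveals only $F_I(\theta)$.

\emph{Critical points.} Let $\rho=b_m/(100k)$, so that $\rho>k^{-15m}\ge\delta$. Suppose that $\xi\notin B_{m+1}$ is interior to $\Theta$. Since $\Gamma(c_m)=c_m$, the largest and smallest pieces at $\xi$ differ by at least
\[
\varphi(\xi-\Gamma(\xi))\ge(1-\kappa)\|\xi-c_m\|/k>4\rho .
\]
The pieces are $2$-Lipschitz, so some piece $j$ is inactive throughout $\xi+\rho\B$. On this ball $\langle\nabla F_I,a_j\rangle\le-1/k+\kappa$.

If instead $\|\xi\|=1$, then $F_I=\varphi$ on $\xi+\rho\B$, and there $\langle\nabla F_I,-\xi\rangle\le-1/k+2\rho$. In both cases the descent test gives $r(\xi)\ge L/(4k)>\varepsilon$. Every $(\delta,\varepsilon)$-critical point therefore lies in $B_{m+1}$.

\emph{Information.} Define the \emph{address} $(j_1,\dots,j_m)$ of $\xi$ recursively: $j_t$ is the first maximal piece of $F_{(j_1,\dots,j_{t-1})}$ at $\xi$. The address does not depend on $I$.

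Suppose that the address agrees with $I$ in its first $t-1$ letters. If $\xi\in B_{t+1}$, then up to a common constant the pieces defining $j_t$ are the coordinates of $\xi-c_{t-1}=b_ta_{i_t}+(\xi-c_t)$. As $\|\xi-c_t\|\le b_t/10$, this forces $j_t=i_t$. Two facts follow.
\begin{itemize}
\item Every critical point has address $I$.
\item If the address first differs from $I$ at letter $t$, then $F_I(\xi)=F_{(i_1,\dots,i_{t-1})}(\xi)$. Indeed, $\xi\notin B_{t+1}$, so the later $\chi_l$ vanish at $\xi$, while $\chi_t$ leaves the maximal piece $j_t$ unchanged.
\end{itemize}

Draw $I$ uniformly, and treat the output as a final query. Let $Q_t$ count the queries whose address first differs from $I$ at letter $t$. Fix the random seed and $i_1,\dots,i_{t-1}$. Until a query matches the first $t$ letters, the run coincides with the run on $F_{(i_1,\dots,i_{t-1})}$, which does not depend on $i_t$.

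In the latter run, list the $t$-th letters of the queries that match the first $t-1$ letters. If the algorithm succeeds and $Q_t<k/4$, then $i_t$ is among the first $\lceil k/4\rceil$ entries. This has probability at most $1/2$. Hence the algorithm succeeds and has $Q_t\ge k/4$ with probability at least $1/6$.

On success, $\sum_tQ_t$ is at most the number of rollouts. Taking expectations shows that the budget is at least $km/24\ge sK/(480\log_2s)$.
\end{proof}

\subsection{Plants with Unknown Parameters}

The preceding construction needs an exponentially small $\delta$. To avoid this, we place the stages along a narrow valley.

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
Put
\[
k=7\lfloor n/7\rfloor,\quad m=pT,\quad G=150km,\quad \rho=\frac1{120Gm},\quad\delta=\frac\rho2,\quad\varepsilon=\frac1{100m}.
\]
Write $\theta=(\tau,\xi)\in\R\times H$, and let $\Theta=[0,m]\times\{\|\xi\|\le3m\}$.

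\emph{Construction.} Let $\sigma(z)=3z^2-2z^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. For $I\in\{1,\dots,k\}^m$, define
\[
c_I(\tau)=\sum_{t=1}^m\sigma(\tau-t+1)\,a_{i_t}.
\]
Then $\|c_I\|\le m$, $\|c_I'\|\le3/2$, and $c_I'$ is $6$-Lipschitz. Set $F_I=\min\{W,U_I\}$, where
\[
W(\theta)=4\tau+\|\xi\|,\qquad U_I(\theta)=G\,\varphi(\xi-c_I(\tau))-\tau-1 .
\]
The function $W$ is $5$-Lipschitz and $U_I$ is $3G$-Lipschitz. On $\Theta+\B$, the inequality $U_I<W$ implies $G\varphi(\xi-c_I(\tau))\le15m$. Thus
\begin{equation}\label{eq:tube}
F_I(\theta)\ne W(\theta)\quad\Longrightarrow\quad\|\xi-c_I(\tau)\|\le1/10 .
\end{equation}

\emph{The plant.} Encode $I$ in $w\in[0,1]^p$, using $T$ base-$k$ digits per coordinate. Let $D_{t,j}(w)$ depend only on the coordinate that stores letter $t$. It equals $\one\{i_t=j\}$ at the grid points $k^{-T}\mathbb Z\cap[0,1)$, is linear between them, and is constant beyond them. Then $\dc{D_{t,j}}=O(k^{2T})$.

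Define $\Phi(\theta,w)$ by the formula for $F_I$, with $c_I(\tau)$ replaced by
\[
\sum_{t,j}\min\{D_{t,j}(w),\,\sigma(\tau-t+1)\}\,a_j .
\]
If $w$ encodes $I$, then $\Phi(\cdot,w)=F_I$. The formula has bounded depth and polynomially many terms, so \eqref{eq:comp} gives $\dc\Phi\le(km)^{O(1)}k^{2T}$. Take
\[
x_{t+1}=k^2x_t+\gamma\,\Phi(u_t,w),\qquad x_0=0,\qquad \gamma=\Big(\sum_{t=0}^{T-1}k^{2t}\Big)^{-1},\qquad C=x_T .
\]
Assumption~\ref{as:param} holds with $\Lambda=(npT)^{O(1)}$. The closed-loop cost is $F_I$, and every state is a known multiple of $F_I(\theta)$.

\emph{Critical points.} We drop the index $I$ and claim that every $(\delta,\varepsilon)$-critical point satisfies
\begin{equation}\label{eq:end}
\tau=m,\qquad\|\xi-c(m)\|\le1/10 .
\end{equation}
Let $y=(\tau',\xi')\in\theta+\rho\B$. Almost everywhere, $\nabla U(y)=(-1-G\langle a_j,c'(\tau')\rangle,\ Ga_j)$, where $j$ is the active index.

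First suppose $U(\theta)\ge-1/2$. Since $U(0)=-1$, we have $\|\theta\|\ge1/(6G)\ge20\rho$. Take
\[
v=-\theta+(0,\ c(\tau)-\tau c'(\tau)).
\]
As $\|c(\tau)-\tau c'(\tau)\|\le3\tau$, we have $\theta+v\in\Theta$ and $\|v\|\le4\|\theta\|\le16m$. The positive homogeneity of $W$ gives
\[
\langle\nabla W(y),v\rangle\le-W(\theta)+10\rho+3\tau\le-\|\theta\|/2 .
\]
The index active at $y$ satisfies $\langle a_j,\xi-c(\tau)\rangle\ge\varphi(\xi-c(\tau))-4\rho$. Therefore
\begin{align*}
\langle\nabla U(y),v\rangle&=\tau+G\tau\langle a_j,c'(\tau')-c'(\tau)\rangle-G\langle a_j,\xi-c(\tau)\rangle\\
&\le-U(\theta)-1+10Gm\rho\le-1/4 .
\end{align*}
The descent test yields $r(\theta)\ge1/(64m)>\varepsilon$.

Now suppose $U(\theta)<-1/2$. Then $F=U<W$ on $\theta+\rho\B$, and \eqref{eq:tube} gives $\|\xi-c(\tau)\|\le1/10$. If $\tau<m$, the direction $v=(1,c'(\tau))$ is feasible, has norm at most $2$, and satisfies $\langle\nabla U(y),v\rangle\le-1+6G\rho\le-1/2$. Hence $r(\theta)\ge1/4$. This proves \eqref{eq:end}.

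\emph{Anticoncentration.} Let $\mu(d)$ be the largest probability of any vector of letter counts in a uniform word of length $d$. It is nonincreasing in $d$, with $\mu(1)=1/k$ and $\mu(2)=2/k^2$. Merging the letters into seven equal groups and applying Stirling's formula gives $\mu(d)=O(d^{-3})$. For $d\ge2$, the geometric mean of the last two bounds gives $\mu(d)=O(d^{-3/2}/k)$. Hence
\begin{equation}\label{eq:mu}
\sum_{d\ge1}\mu(d)=O(1/k).
\end{equation}
If two words of equal length have different counts, their sums $\sum_la_{i_l}$ are at distance at least $\sqrt2$.

\emph{Information.} Fix $t\in\{0,\dots,m-1\}$. Draw $I$ uniformly, and obtain $I'$ by redrawing all letters after the $t$-th. For a query $(\tau,\xi)$ with $\tau>t$, put $l=\min\{\lceil\tau\rceil,m\}$ and $d=l-t$. We say that the query \emph{hits} $I$ in either of the following cases:
\begin{itemize}
\item $d=1$, and $i_{t+1}$ is the first index maximizing $(\xi-c_I(t))_j$;
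\item $d\ge2$, and $\|\xi-c_I(\tau)\|\le1/10$.
\end{itemize}
A query that hits neither $I$ nor $I'$ receives the same answer under both. For $\tau\le t$ the two curves coincide. For $d=1$, both values of $\varphi$ equal $\varphi(\xi-c_I(t))+\sigma(\tau-t)/k$. For $d\ge2$, both answers equal $W(\theta)$ by \eqref{eq:tube}.

Given $I$, a fixed query hits $I'$ with probability $1/k$ if $d=1$. If $d\ge2$, condition also on $i'_l$. At most one count vector of the $d-1$ intermediate letters then produces a hit, so the probability is at most $\mu(d-1)$. By \eqref{eq:mu}, the hit probabilities of a fixed query sum to $O(1/k)$ over all $t$.

Run the algorithm on $I$ and $I'$ with the same seed. Both runs succeed with probability at least $1/3$. If they also receive the same answers, then \eqref{eq:end} forces $c_I(m)=c_{I'}(m)$, which has probability at most $\mu(m-t)\le1/7$. The answers therefore differ with probability at least $1/6$.

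The first query with different answers is common to both runs and hits one of the words. The pair $(I,I')$ is exchangeable, so with probability at least $1/12$ the run on $I$ contains a query that hits $I'$. Given $I$ and the seed, the queries of this run are fixed and do not depend on $t$. For a budget of $q$ rollouts, summing over $t$ gives $m/12\le q\cdot O(1/k)$. Thus $q=\Omega(km)=\Omega(npT)$.
\end{proof}

\section{Conclusions and Future Work}

We determined the worst-case number of rollouts needed to tune a nonsmooth policy with an uncertain model. It is proportional to the number of bits that are unknown about the plant. Each bit costs order $n/\log n$ rollouts at high accuracy, whereas a constant number suffices for smooth costs. If every model is refuted, a model-free method can take over with only an additive loss.

The results count experiments and leave computation unrestricted. The algorithm simulates every surviving model, and the ensemble in Theorem~\ref{thm:param} is exponentially large. That theorem also needs a measurement precision that is exponential in $T$. The hard plants are nonsmooth by design, and the one in Theorem~\ref{thm:lower2} is unstable, so more structured plants may need fewer rollouts. Natural next steps are to replace the ensemble by a small sample of survivors, to allow process noise, and to enforce state constraints during the experiments.

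\appendix
\section{Differences of Convex Functions in Closed Loop}\label{app:dc}

Inequality \eqref{eq:comp} is a quantitative version of the composition theorem of \citet{hartman1959}. Write $\Gamma_i=b_i-c_i$ with $b_i$ and $c_i$ convex. Put $\omega=\sum_i(b_i+c_i)$ and $N=\sum_i(\Lip b_i+\Lip c_i)$.

A convex $\ell$-Lipschitz function $a$ is a supremum of affine functions whose slopes satisfy $|z_i|\le\ell$. Hence $a\circ\Gamma+\ell\omega$ is a supremum of the convex functions
\[
\text{const}+\sum_i\big((\ell+z_i)b_i+(\ell-z_i)c_i\big).
\]
It is therefore convex, and it is $2\ell N$-Lipschitz. Subtracting $\ell\omega$ gives $\dc{a\circ\Gamma}\le3\ell N$. Applying this to both convex parts of each component of $\psi$ and taking infima proves \eqref{eq:comp}.

Assumption~\ref{as:param} only needs to be checked on compact convex sets that contain the true trajectories for $\theta\in\Theta+\B$, with $w$ ranging over $[0,1]^p$. This is because a Lipschitz convex function extends from such a set to the whole space with the same constant. Near such a set, every $C^2$ map is a difference of convex maps. So is every continuous selection of finitely many $C^2$ maps, by the mixing lemma of \citet{vesely1989}.

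In particular, consider an MPC given by a strongly convex quadratic program that is always feasible, for example through soft state constraints. Suppose that its cost data are $C^2$ in $(x,\theta)$, its constraint matrices are fixed, and its right-hand sides are affine in $x$. The solution is continuous. At each point it solves one of the finitely many equality-constrained programs obtained from linearly independent subsets of the constraints. Each of these has a $C^2$ solution map, so the policy is a selection of the required kind.

\end{document}
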